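# A Uniform Mangasarian–Fromovitz Inequality at Infinity and Finite Feasibility of Smoothed Penalty Algorithms for Generic Polynomial Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the minimization of a polynomial subject to $m$ polynomial inequalities $f_i(x)\le t$, all of degree at most $d$ in $n$ variables, without compactness. We prove that a scaled Mangasarian–Fromovitz condition holds on all of $R^n$ with margin $\mathrm{dist}(t,\Sigma)/C$. Here $\Sigma$ has at most $(2md)^{O(n)}$ points and $C=2(2d+5)^{8n+12}$, whatever the coefficients are. For a positive objective and $t\notin\Sigma$, the smoothed $l_1$ penalty algorithm therefore has only finitely many infeasible iterates, provided that its penalty values stay below some $U$ and its iterates pass a weighted stationarity test. Steepest descent meets both requirements when a feasible point is known. For $t$ outside a set of measure $\varepsilon$, the number of infeasible iterates is $O(n\log(2md)+\log((2+U)/\varepsilon))$. Lower-order penalties are covered under a regularity condition on the smoothing function. Examples show that the exceptional set, the weight and the term $n\log d$ cannot be removed.**

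***Index Terms*—Smoothing penalty function, Polynomial optimization, MFCQ condition, Unbounded iterates, Quantitative Sard theorem.**

## I. Introduction

Many optimization models have unbounded feasible sets, and their optimal values need not be attained. We consider the problems

$$(P_t)\qquad \min f_0(x)\quad\text{s.t.}\quad f_i(x)\le t,\ \ i=1,\dots,m,$$

where $t\in R$ and $f_0,\dots,f_m$ are real polynomials on $R^n$ of degree at most $d$, with $n,m,d\ge1$. The feasible set is denoted by $\Omega_t$. In statements about penalty functions we assume that

$$f_0(x)>0\quad\text{for all }x\in R^n.\tag{1}$$

Other objectives are discussed in Remark 4.1.

The $l_1$ exact penalty function of Zangwill [1] is not differentiable. In [2], Gonzaga and Castillo smoothed it and obtained feasible iterates after finitely many steps under the Mangasarian–Fromovitz constraint qualification (MFCQ) [3]. In [4], Liu considered a family of smoothings of the $l_1$ and lower-order penalty functions, and allowed the iterates to diverge. His theorems use global minimizers of the subproblems. They also assume that all gradients are bounded along the iterates, and that a generalized MFCQ (GMFCQ) holds along them. These are assumptions on the output of the algorithm. We ask what the data alone guarantee.

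In [5], Bolte, Hochart and Pauwels proved that MFCQ holds on $\Omega_t$ for all but finitely many $t$, with a singly exponential bound on the exceptions. This concerns each point separately and does not control multipliers along a divergent sequence. In [6], Pham gave optimality conditions at infinity by means of Newton polyhedra. In [7], Jiao, Pham and Tuyen studied exact penalties on unbounded sets through Łojasiewicz inequalities.

There are also related results in singularity theory. By the Sard theorem of Kurdyka, Orro and Simon [8], a polynomial $f$ has finitely many limit values along sequences with $(1+\|x\|)\|\nabla f(x)\|\to0$. D'Acunto and Grandjean [9] bounded $\|x\|\|\nabla f(x)\|$ from below near such a value, with constants that depend on $f$. Yomdin's quantitative Sard theorem [10] has constants independent of the coefficients, but applies on a bounded set.

Our main result, Theorem 3.1, holds on the whole space and has a constant independent of the coefficients. It can be regarded as a global and uniform version of the local genericity theorems of Teissier [11] and Verdier [12]. For $(P_t)$ it gives a finite set $\Sigma$ such that

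$$\mathrm{dist}(t,\Sigma)\sum_{i=1}^m\lambda_i\le C\Big(\lambda_0|f_0(x)|+\sum_{i=1}^m\lambda_i|f_i(x)-t|+\|x\|\,\Big\|\sum_{i=0}^m\lambda_i\nabla f_i(x)\Big\|\Big)$$

for all $x$, all $t$ and all $\lambda\ge0$. For $t\notin\Sigma$, this removes the GMFCQ and bounded-gradient assumptions of [4]. It also allows approximate stationary points in place of global minimizers, and it bounds the number of infeasible iterates.

Section II describes the algorithm. Section III proves the inequality. Section IV contains the convergence theorems and the examples, and Section V concludes.

## II. Smoothing penalty functions

As in [4], let $\phi:R\to[0,\infty)$ be convex and continuously differentiable, with $\phi'(0)>0$, $\phi(s)\ge s$, a finite limit at $-\infty$, and $\phi(s)/s\to1$ as $s\to+\infty$. With $s^+=\max\{s,0\}$, it follows that

$$0\le\phi'(s)\le1,\qquad s^+\le\phi(s)\le s^++\phi(0).\tag{2}$$

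Hence $\phi(s)-s\phi'(s)\ge0$, so $\sigma\phi(u/\sigma)$ is nondecreasing in $\sigma>0$.

Fix $0<p\le1$ and put $\psi=\phi^p$. We assume that

$$\psi\in C^1(R),\qquad A:=\sup_{s\le0}|s|\psi'(s)<\infty.\tag{3}$$

For $p=1$ this is automatic, since convexity gives $A\le\phi(0)$. It holds for every $p$ when $\phi(s)=\log(1+e^s)$ or $\phi(s)=(s+\sqrt{s^2+4})/2$.

The penalty function is

$$\Phi(x,\beta,r)=f_0(x)^p+r^p\sum_{i=1}^m\psi\Big(\frac{\beta^{1/p}(f_i(x)-t)}{r}\Big).$$

For $p=1$ it is the smoothed $l_1$ function of [4]. For $p<1$ it is the $p$-th power of the smoothed lower-order function of [4]. We write $\Phi_k=\Phi(\cdot,\beta_k,r_k)$.

**Algorithm 2.1**

Step 0. Choose $0<\rho<1<\tau$. Put $\beta_0=r_0=1$ and $k=0$.

Step 1. Compute a point $x^k$ with

$$(1+\|x^k\|)\,\|\nabla\Phi_k(x^k)\|\le r_k^p.\tag{4}$$

Step 2. Let $e_k$ be the norm of the vector $((f_i(x^k)-t)^+)_{i=1}^m$. Put $r_{k+1}=\rho r_k$ if $e_k\le r_k$, and $r_{k+1}=r_k$ otherwise. Put $\beta_{k+1}=\beta_k$ if $e_k=0$, and $\beta_{k+1}=\tau\beta_k$ otherwise.

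Step 3. Increase $k$ by one and return to Step 1.

Step 2 is the rule of [4]. The weight in (4) is that of Cerami [13]. Step 1 can be carried out even if $\Phi_k$ has no minimizer.

**Proposition 2.1** Steepest descent on $\Phi_k$ with the Armijo rule, from any starting point, satisfies (4) after finitely many steps.

**Proof.** Suppose that every descent iterate $y_j$ violates (4). If $c>0$ is the Armijo constant, then

$$\Phi_k(y_j)-\Phi_k(y_{j+1})\ge c\,r_k^p\,\frac{\|y_{j+1}-y_j\|}{1+\|y_j\|}\ge c\,r_k^p\log\frac{1+\|y_{j+1}\|}{1+\|y_j\|}.$$

Since $\Phi_k\ge0$, summation shows that $\{y_j\}$ is bounded. Its cluster points are stationary [14, Proposition 1.2.1], so (4) holds at some $y_j$. This is a contradiction. ■

**Remark 2.1** We say that a run *has level* $U$ if $\Phi_k(x^k)\le U$ for all $k$. If $\bar x\in\Omega_t$ is known, start each descent at the better of $\bar x$ and the previous iterate. The run then has level $f_0(\bar x)^p+m\psi(0)$. Runs that use global minimizers, as in [4], satisfy (4) and have this level too.

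## III. The constraint qualification

### A. Preparation

Recall that MFCQ holds at $x\in\Omega_t$ if some $h$ satisfies $\nabla f_i(x)^Th<0$ for every active constraint. The GMFCQ of [4] requires, along suitable subsequences, one fixed $h$ with $\limsup\nabla f_i(x^k)^Th<0$ whenever $\limsup f_i(x^k)\ge t$. Unlike MFCQ, it can fail for a whole interval of values of $t$.

**Example 3.1** Let $f_1(x)=2x_1x_3-x_1^2x_2^2$. At $x=(1/s,\,us,\,u^2s)$ we have

$$f_1(x)=u^2,\qquad\nabla f_1(x)=(0,\,-2u/s,\,2/s)^T.$$

For each $t>0$, GMFCQ fails along $u=\sqrt t$, $s\to\infty$. MFCQ holds on $\Omega_t$, because $\partial_3f_1\ne0$ wherever $f_1\neq0$.

We therefore let the direction depend on the point and grow with it.

**Definition 3.1** The problem $(P_t)$ satisfies the *scaled MFCQ with margin* $\delta>0$ if for every $x\in R^n$ there is an $h$ with $\|h\|\le1+\|x\|$ and

$$\nabla f_0(x)^Th\le|f_0(x)|,\qquad\nabla f_i(x)^Th\le|f_i(x)-t|-\delta\quad(i=1,\dots,m).$$

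This implies MFCQ on $\Omega_t$. The inequality for $f_0$ takes the place of a bound on its gradient.

We use the following known results.

**(T1)** (Bloch's theorem, with the bound of Ahlfors [15].) If $h$ is holomorphic on the disc $|t-t_0|<\varrho$, then its image contains an open disc of radius $\varrho|h'(t_0)|/3$.

**(T2)** [16, Chapters 3 and 6] A semialgebraic family of nonempty sets indexed by $t\in R$ has a semialgebraic selection. Such a selection is continuous outside a finite set.

**(T3)** [17, Theorem 14.16 and Chapter 11] Let a subset of $R^2$ be defined by one block of $N$ existential quantifiers and two polynomial inequalities of degree at most $e$, where $e\ge2$. Then it is described by the signs of $e^{O(N)}$ polynomials of degree $e^{O(N)}$. Moreover, any $s$ polynomials of degree at most $e$ on $R^2$ have constant signs on the cells of a cylindrical decomposition with $(se)^{O(1)}$ cells.

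The first lemma applies to algebraic functions the classical estimate for multivalent functions without zeros (see [18]).

**Lemma 3.1** Let $P(t,Y)$ be a polynomial that is monic of degree $B$ in $Y$ and has degree at most $L$ in $t$, where $B,L\ge1$. There is a set $Z$ of at most $2BL$ complex numbers with the following property. Suppose that $g$ is continuous near $t_0\in R$, that $P(t,g(t))=0$ there, and that the disc $|t-t_0|<\varrho$ misses $Z$. Then $g$ is differentiable at $t_0$ and

$$\varrho\,|g'(t_0)|\le10L\,|g(t_0)|.$$

**Proof.** Let $P_1$ be the product of the distinct irreducible factors of $P$ other than $Y$, each taken monic in $Y$. If there are none, then $g=0$. Otherwise let $Z$ be the zero set of

$$P_1(t,0)\,\mathrm{Res}_Y(P_1,\partial_YP_1).$$

This polynomial is nonzero and has degree at most $L+(2B-1)L=2BL$.

On the disc, the roots of $P_1(t,\cdot)$ are holomorphic functions that never vanish and never meet. If $g(t_0)=0$, continuity gives $g=0$ near $t_0$, and we are done. Otherwise $g$ agrees near $t_0$ with one of these roots, which we also call $g$. We may assume that it is not constant.

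Then $g$ takes each value $c$ at no more than $L$ points of the disc. This is clear if $P_1(\cdot,c)\not\equiv0$. If $P_1(\cdot,c)\equiv0$, the constant $c$ is another root, and $g$ never meets it.

Let $h$ be a holomorphic logarithm of $g$ on the disc. Its image cannot contain $L+1$ points that are congruent modulo $2\pi i$. So it contains no disc of radius greater than $\pi L$. By (T1),

$$\varrho\,|g'(t_0)/g(t_0)|\le3\pi L<10L.\qquad■$$

The second lemma provides a selection of small degree. The deformation by high powers is a standard device of the critical point method [17].

**Lemma 3.2** Let $a\ge3$ be odd, let $\varepsilon>0$, and let $Q\ge0$ be a polynomial on $R^\nu\times R$ of degree less than $a$. There is a map $z:R\to R^\nu$, continuous outside a finite set, with the following properties.

(i) The point $z(t)$ minimizes $Q_\varepsilon(\cdot,t)$, where $Q_\varepsilon(z,t)=Q(z,t)+\varepsilon\sum_jz_j^{a+1}$.

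(ii) For every polynomial $q$ of degree at most $\ell$, there is a polynomial $P$ with $P(t,q(z(t),t))=0$ for all $t$. It is monic of degree $B=a^\nu$ in $Y$ and has degree at most $\ell B$ in $t$.

**Proof.** Minimizers exist by coercivity, and (T2) gives the selection. At a minimizer,

$$z_j^a=-\frac{\partial_jQ(z,t)}{\varepsilon(a+1)},\qquad j=1,\dots,\nu.\tag{5}$$

The right sides have total degree less than $a$. Consider the $B$ monomials $z^\alpha$ with all $\alpha_j<a$. Each substitution of (5) lowers the total degree of the term to which it is applied. Repeated substitution therefore gives, on the solutions of (5),

$$q(z,t)z^\alpha=\sum_\gamma M_{\alpha\gamma}(t)z^\gamma,\qquad\deg M_{\alpha\gamma}\le\ell+|\alpha|-|\gamma|,$$

where $\gamma$ runs over the same $B$ exponents.

The vector $(z^\alpha)_\alpha$ has an entry equal to $1$, so $q(z,t)$ is an eigenvalue of $M(t)$. Take $P=\det(YI-M(t))$. In each term of the determinant the differences $|\alpha|-|\gamma|$ add up to zero. Hence the degree in $t$ is at most $\ell B$. ■

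### B. The main inequality

**Theorem 3.1** Let $G(w,t)$ be a real polynomial on $R^N\times R$ of degree at most $D$, where $N,D\ge1$. There is a nonempty set $\Sigma\subset R$ of at most $(2D)^{O(N)}$ points such that, for all $(w,t)$,

$$\mathrm{dist}(t,\Sigma)\,|\partial_tG|\le(2D+3)^{4N+8}\Big(G^2+\sum_{j=1}^N(w_j\,\partial_{w_j}G)^2\Big)^{1/2}.\tag{6}$$

The constant in $O(N)$ is absolute.

**Proof.** Denote the square root in (6) by $S(w,t)$. Put $a=2D+3$, $B=a^{N+1}$ and

$$\kappa(t)=\inf\Big\{\frac{S(w,t)}{|\partial_tG(w,t)|}:\ \partial_tG(w,t)\ne0\Big\}\in[0,\infty].$$

*Step 1. For every $\delta>0$, the set $\{t:\kappa(t)<\delta\}$ has measure at most $a^{4N+8}\delta$.*

Add a variable $s$, and write $z=(w,s)$ and $H(z,t)=sG(w,t)$. Then $z_{N+1}\partial_{N+1}H=H$ and $\sum_j(z_j\partial_jH)^2=s^2S^2$. Define

$$Q(z,t)=\frac1{4\delta^2}\sum_{j=1}^{N+1}(z_j\partial_jH)^2+(\partial_tH-1)^2.$$

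Its degree is at most $2D+2<a$. If $\kappa(t)<\delta$, choose $w$ with $S<\delta|\partial_tG|$ and take $s=1/\partial_tG$. This gives $Q(z,t)<1/4$. Hence, as $\varepsilon\downarrow0$, the open sets

$$E_\varepsilon=\{t:\min_zQ_\varepsilon(z,t)<1/4\}$$

increase to a set containing $\{\kappa<\delta\}$. It suffices to bound the measure of each $E_\varepsilon$.

Fix $\varepsilon$, take $z(t)$ from Lemma 3.2, and put $g(t)=H(z(t),t)$. Lemma 3.1 applies, with $L=(D+1)B$, to each of the $N+2$ functions $z_1,\dots,z_{N+1},g$. Let $Z$ be the union of the resulting sets, and define $\varrho$ as follows:

$$|Z|\le2(N+2)BL,\qquad\varrho=20(N+2)L\delta.$$

Suppose that $t\in E_\varepsilon$, that $z$ is continuous near $t$, and that the open disc of radius $\varrho$ about $t$ misses $Z$. Since $Q(z(t),t)<1/4$, at $(z(t),t)$ we have

$$\partial_tH>\tfrac12,\qquad|z_j\partial_jH|<\delta\ \text{ for all }j,\qquad|g|<\delta.$$

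The chain rule and Lemma 3.1 give

$$\frac12<\partial_tH=g'-\sum_jz_j'\,\partial_jH\le\frac{10L}{\varrho}\Big(|g|+\sum_j|z_j\partial_jH|\Big)<\frac12,$$

which is impossible. So all but finitely many points of $E_\varepsilon$ lie within distance $\varrho$ of $Z$. Its measure is therefore at most

$$2\varrho|Z|\le80(N+2)^2(D+1)^2B^3\delta\le a^{4N+8}\delta.$$

The last inequality uses $4(D+1)^2\le a^2$ and $20(N+2)^2\le5^{N+3}\le a^{N+3}$.

*Step 2. There is a set $\Sigma$ of $(2D)^{O(N)}$ points such that $\kappa$ is monotone on each component of $R\setminus\Sigma$.*

The set $\mathcal E=\{(t,\delta):\kappa(t)<\delta\}$ is defined by

$$\exists w:\quad\delta>0,\quad S(w,t)^2<\delta^2(\partial_tG(w,t))^2.$$

By (T3), it is described by the signs of $(2D)^{O(N)}$ nonzero polynomials of degree $(2D)^{O(N)}$. Take a cylindrical decomposition adapted to their irreducible factors and to the first partial derivatives of these factors. Let $\Sigma$ be its set of division points on the $t$-axis, with one arbitrary point added if there are none. By (T3), $|\Sigma|\le(2D)^{O(N)}$.

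The set $\mathcal E$ is a union of cells. So over a component of $R\setminus\Sigma$, either $\kappa\equiv\infty$, or $\kappa$ is continuous and its graph is a cell. In the second case the graph lies in the boundary of $\mathcal E$, so one of the irreducible factors $F$ vanishes on it.

This $F$ must involve $\delta$. Thus $F$ and $\partial_\delta F$ are coprime and have finitely many common zeros. Since signs are constant on the cell, $\partial_\delta F$ does not vanish there, and $\kappa'=-\partial_tF/\partial_\delta F$ has constant sign.

*Step 3. Conclusion.*

Let $t\notin\Sigma$ and $\kappa(t)<\infty$. By Step 2, we have $\kappa\le\kappa(t)$ on an interval of length $\mathrm{dist}(t,\Sigma)$ on one side of $t$. By Step 1, $\mathrm{dist}(t,\Sigma)\le a^{4N+8}\delta$ for every $\delta>\kappa(t)$. This proves (6) at $t$. In the remaining cases the left side of (6) is zero. ■

We now apply this to the Lagrangian. From here on,

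$$C=2(2d+5)^{8n+12}.$$

**Theorem 3.2** Let $f_0,\dots,f_m$ be arbitrary polynomials on $R^n$ of degree at most $d$.

(i) For each $v\in R^{m+1}$ there is a nonempty set $\Sigma_v\subset R$ of at most $(2md)^{O(n)}$ points such that, for all $x\in R^n$, $t\in R$ and $\lambda\in R^{m+1}$,

$$\mathrm{dist}(t,\Sigma_v)\,|v^T\lambda|\le C\Big(\sum_{i=0}^m|\lambda_i|\,|f_i(x)-tv_i|+\|x\|\,\Big\|\sum_{i=0}^m\lambda_i\nabla f_i(x)\Big\|\Big).\tag{7}$$

(ii) Let $\Sigma=\Sigma_v$ for $v=(0,1,\dots,1)$. For every $t\notin\Sigma$, the problem $(P_t)$ satisfies the scaled MFCQ with margin $\mathrm{dist}(t,\Sigma)/C$.

**Proof.** (i) For each $I\subseteq\{0,\dots,m\}$ of size $\min\{n+1,m+1\}$, apply Theorem 3.1 to

$$G_I(x,\mu,t)=\sum_{i\in I}\mu_i(f_i(x)-tv_i),$$

with $w=(x,\mu)$, $N\le2n+1$ and $D=d+1$. Let $\Sigma_v$ be the union of the resulting sets. There are at most $(m+1)^{n+1}$ of them.

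Given $x,t,\lambda$, minimize $\sum_i|\mu_i||f_i(x)-tv_i|$ over $\mu\in R^{m+1}$ subject to

$$v^T\mu=v^T\lambda,\qquad\sum_i\mu_i\nabla f_i(x)=\sum_i\lambda_i\nabla f_i(x).$$

After $\mu$ is split into positive and negative parts, this is a feasible linear program with $n+1$ equations and a nonnegative objective. So it has an optimal solution $\mu$ supported in one of the sets $I$. At this solution,

$$|\partial_tG_I|=|v^T\lambda|,\qquad|G_I|+\sum_{i\in I}|\mu_i\partial_{\mu_i}G_I|\le2\sum_i|\lambda_i||f_i(x)-tv_i|.$$

By the Cauchy–Schwarz inequality, $\sum_j|x_j\partial_{x_j}G_I|\le\|x\|\,\|\sum_i\lambda_i\nabla f_i(x)\|$. Now (6) gives (7).

(ii) Put $\delta=\mathrm{dist}(t,\Sigma)/C$, and let $\lambda$ range over the unit simplex of $R^{m+1}$. By the minimax theorem,

$$\begin{aligned}&\min_{\|h\|\le\|x\|}\ \max_{0\le i\le m}\big\{\nabla f_i(x)^Th-|f_i(x)-tv_i|+\delta v_i\big\}\\&\qquad=\max_\lambda\Big\{\delta v^T\lambda-\sum_i\lambda_i|f_i(x)-tv_i|-\|x\|\,\Big\|\sum_i\lambda_i\nabla f_i(x)\Big\|\Big\}.\end{aligned}$$

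The right side is nonpositive by (7). ■

**Remark 3.1** For a single polynomial $f$, Theorem 3.1 with $G=f(x)-t$ gives

$$\mathrm{dist}(f(x),\Sigma)\le C\,\|x\|\,\|\nabla f(x)\|\qquad\text{for all }x\in R^n.$$

So the values of $f$ on the set $\{x:\|x\|\|\nabla f(x)\|\le\eta\}$ are covered by $(2d)^{O(n)}$ intervals of length $2C\eta$. For scalar polynomials this contains the finiteness theorem of [8] and, with a larger constant, the estimate of [10] on every ball about the origin.

## IV. Convergence

In this section (1) and (3) are assumed. With $\Sigma$ as in Theorem 3.2(ii) and $t\notin\Sigma$, we put

$$\delta=\mathrm{dist}(t,\Sigma)/C,\qquad\Gamma=(p\,\phi'(0)\,\delta)^{-p}.$$

Writing $s_i=\beta^{1/p}(f_i(x)-t)/r$, we have $\nabla\Phi=\sum_{i=0}^m\lambda_i\nabla f_i$, where

$$\lambda_0=pf_0(x)^{p-1},\qquad\lambda_i=\beta^{1/p}r^{p-1}\psi'(s_i)\ge0\quad(i\ge1).\tag{8}$$

**Lemma 4.1** Let $t\notin\Sigma$, $x\in R^n$ and $\beta,r>0$. Put

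$$W=\Phi(x,\beta,r)+mAr^p+(1+\|x\|)\|\nabla\Phi(x,\beta,r)\|.$$

Then $\delta\sum_{i\ge1}\lambda_i\le W$. If $x\notin\Omega_t$, then $\beta\le\Gamma W$.

**Proof.** We have $\lambda_i|f_i(x)-t|=r^p|s_i|\psi'(s_i)$. If $s_i\le0$, this is at most $Ar^p$. If $s_i>0$, it is at most $r^p\psi(s_i)$ by (2). Therefore

$$\lambda_0f_0(x)+\sum_{i\ge1}\lambda_i|f_i(x)-t|\le\Phi+mAr^p.\tag{9}$$

By Theorem 3.2(ii), there is a vector $h$ as in Definition 3.1. For this vector,

$$-(1+\|x\|)\|\nabla\Phi\|\le\nabla\Phi^Th\le\Phi+mAr^p-\delta\sum_{i\ge1}\lambda_i.$$

This is the first assertion.

If $x\notin\Omega_t$, then $s_i>0$ for some $i$. Since $(r\phi(s_i))^p\le W$ and $p\le1$,

$$W/\delta\ge\lambda_i=p\beta^{1/p}(r\phi(s_i))^{p-1}\phi'(s_i)\ge p\,\phi'(0)\,\beta^{1/p}\,W^{1-1/p}.$$

Rearranging gives $\beta\le\Gamma W$. ■

**Theorem 4.1** Let $t\notin\Sigma$, and consider any run of Algorithm 2.1 that has level $U$. Put $W_0=U+mA+1$ and $U_1=U^{1/p-1}/p$.

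(i) The number of infeasible iterates is at most

$$\bar k=1+\log_\tau\max\{1,\Gamma W_0\}.$$

Hence $\beta_k$ is eventually constant and $r_k\le\rho^{k-\bar k}$. If $p<1$, all constraints hold strictly for large $k$.

(ii) There are multipliers $\mu^k\ge0$ with $\sum_i\mu_i^k\le U_1W_0/\delta$ such that every feasible iterate satisfies

$$(1+\|x^k\|)\Big\|\nabla f_0(x^k)+\sum_{i=1}^m\mu_i^k\nabla f_i(x^k)\Big\|+\sum_{i=1}^m\mu_i^k|f_i(x^k)-t|\le\eta_k,$$

where $\eta_k=U_1(mA+1)r_k^p$.

(iii) There is a set $V$ of at most $(2md)^{O(n)}$ numbers, depending only on $(P_t)$, such that $\mathrm{dist}(f_0(x^k),V)\le C\eta_k$ at every feasible iterate.

(iv) If also $\Phi_k(x^k)-\inf\Phi_k\to0$, then $f_0(x^k)$ converges to the infimum of $(P_t)$.

**Proof.** (i) At each iterate, $W\le W_0$ by (4). By Lemma 4.1, an infeasible iterate has $\beta_k\le\Gamma W_0$. At the $j$-th infeasible iterate $\beta_k=\tau^{j-1}$, so $j\le\bar k$. Every feasible iterate multiplies $r$ by $\rho$, which gives the bound on $r_k$.

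If $f_i(x^k)=t$ for some $i\ge1$, then (8) gives $\lambda_i\ge r_k^{p-1}\psi'(0)$. For $p<1$ and large $k$, this contradicts $\lambda_i\le W_0/\delta$.

(ii) Take $\mu_i^k=\lambda_i/\lambda_0$. Since $f_0(x^k)^p\le U$, we have $1/\lambda_0\le U_1$. Lemma 4.1 now bounds the multipliers. At a feasible iterate every $s_i\le0$, so $\sum_{i\ge1}\lambda_i|f_i(x^k)-t|\le mAr_k^p$. Adding (4) and dividing by $\lambda_0$ gives the estimate.

(iii) Apply Theorem 3.2(i) to $f_0,f_1-t,\dots,f_m-t$ with $v=(1,0,\dots,0)$, and let $V=\Sigma_v$. Use (7) at $x^k$, with parameter value $f_0(x^k)$ and multiplier vector $(1,\mu^k)$. By (ii), its right side is at most $C\eta_k$.

(iv) Let $f^*$ be the infimum of $(P_t)$. For large $k$ the iterate is feasible, so

$$(f^*)^p\le f_0(x^k)^p\le\Phi_k(x^k)\le(f^*)^p+m\psi(0)r_k^p+o(1).\qquad■$$

**Corollary 4.1** Let $0<\varepsilon<1$. For all $t$ outside a set of measure at most $\varepsilon$, every run that has level $U$ contains

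$$O\Big(n\log(2md)+\log\frac{2+U}{\varepsilon}\Big)$$

infeasible iterates. The implied constant depends only on $\phi$, $p$ and $\tau$.

**Proof.** Exclude the values of $t$ with $\mathrm{dist}(t,\Sigma)<\varepsilon/(2|\Sigma|)$. For the others, $1/\delta\le(2md)^{O(n)}/\varepsilon$. Now apply Theorem 4.1(i). ■

When no feasible point is known, each descent is naturally started at the previous iterate. In that case, feasibility in the limit already implies feasibility after finitely many steps.

**Theorem 4.2** Let $t\notin\Sigma$, and suppose that $\Phi_{k+1}(x^{k+1})\le\Phi_{k+1}(x^k)$ for all $k$. Then either the run has a finite level, so that Theorem 4.1 applies, or the set $K$ of indices of infeasible iterates is infinite and

$$\liminf_{k\in K,\ k\to\infty}\ \sum_{i=1}^m\big((f_i(x^k)-t)^+\big)^p\ge1/\Gamma.$$

**Proof.** Put $\sigma_k=r_k/\beta_k^{1/p}$ and

$$\theta_k=\frac{\Phi_k(x^k)}{\beta_k}=\frac{f_0(x^k)^p}{\beta_k}+\sum_{i=1}^m\Big[\sigma_k\phi\Big(\frac{f_i(x^k)-t}{\sigma_k}\Big)\Big]^p.$$

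Since $\sigma_k$ is nonincreasing, the hypothesis gives

$$\theta_{k+1}\le\theta_k-(\beta_k^{-1}-\beta_{k+1}^{-1})f_0(x^k)^p.\tag{10}$$

If $K$ is finite, then $\beta_k$ is bounded, and so is $\Phi_k(x^k)\le\beta_k\theta_0$.

If $K$ is infinite, then $\beta_k\to\infty$ and $\sigma_k\to0$. Summing (10) shows that $f_0(x^k)^p/\beta_k\to0$ along $K$. For $k\in K$, Lemma 4.1 gives $\theta_k\ge1/\Gamma-(mA+1)/\beta_k$. Finally, (2) and the subadditivity of $u\mapsto u^p$ give

$$\sum_{i=1}^m\big((f_i(x^k)-t)^+\big)^p\ge\theta_k-\frac{f_0(x^k)^p}{\beta_k}-m\psi(0)\sigma_k^p.$$

Passing to the limit along $K$ completes the proof. ■

**Remark 4.1** If (1) fails, one may replace $f_0$ by $e^{f_0}+1$ in $\Phi$, as in [4]. Theorem 3.2 still applies to the polynomial $f_0$. Now $\lambda_0=p(e^{f_0}+1)^{p-1}e^{f_0}$, and $\lambda_0|f_0|\le1+U\log U$ on a run that has level $U$. So Theorem 4.1(i) remains true with $W_0$ increased by $1+U\log U$.

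If $t$ is exceptional but the ordinary MFCQ holds, the constraints can be rescaled. The next result uses the familiar device of polynomial weights. Its constants depend on the data.

**Theorem 4.3** Let $p=1$, let $t$ be arbitrary, and suppose that MFCQ holds at every point of $\Omega_t$. There is an integer $\ell$ with the following property. When Algorithm 2.1 is applied to the equivalent constraints

$$(1+\|x\|^2)^\ell(f_i(x)-t)\le0,\qquad i=1,\dots,m,$$

every run that has a finite level contains finitely many infeasible iterates.

**Proof.** Put $g_i=f_i-t$. With $\mu$ ranging over the unit simplex of $R^m$, define

$$\vartheta(x)=\max_ig_i(x)^++\min_\mu\Big\{\sum_i\mu_i|g_i(x)|+\Big\|\sum_i\mu_i\nabla g_i(x)\Big\|\Big\}.$$

This function is continuous and semialgebraic, and it is positive by MFCQ. Continuous semialgebraic functions on $R^n$ have polynomial growth [19, Proposition 2.6.2]. Applied to $1/\vartheta$, this gives $\vartheta(x)\ge c(1+\|x\|^2)^{-\ell_1}$ for some $c>0$ and some integer $\ell_1\ge0$.

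Take $\ell=\ell_1+d$ and $\omega=(1+\|x\|^2)^\ell$, so that $\|\nabla\omega\|\le\ell\omega$. Consider an infeasible iterate of a run that has level $U$, and let $\lambda_i$ be the multipliers (8) of the constraints $\omega g_i\le0$. Then $\sum_{i\ge1}\lambda_i\ge\beta_k\phi'(0)$. From (2), (9) and (4) we obtain

$$\beta_k\omega g_i^+\le U,\qquad\omega\sum_{i\ge1}\lambda_i|g_i|\le U+mA,$$

$$\omega\Big\|\sum_{i\ge1}\lambda_i\nabla g_i\Big\|\le1+\|\nabla f_0\|+\ell(U+mA).$$

Together these give $\beta_k\phi'(0)\,\omega\vartheta\le c'(1+\|\nabla f_0\|)$, with $c'$ independent of $k$. Since $\omega\vartheta\ge c(1+\|x\|^2)^d$, the values of $\beta_k$ at infeasible iterates are bounded. So there are finitely many such iterates. ■

The following examples, all with $p=1$, show the limits of Theorem 4.1.

**Example 4.1** (Exceptional values occur even with linear constraints.) Let

$$f_0=1+M(x_1x_2-1)^2,\qquad f_1=x_1,\qquad f_2=-x_2,$$

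where $M=1+2\phi(1)$, and take $t=0$. MFCQ holds on $\Omega_0$, and $\Phi_k\ge1+M$ there. At the point $(r_k/\beta_k,\ \beta_k/r_k)$ we have $\Phi_k\le M$. Starting the descent of Proposition 2.1 at this point gives a run that has level $M$ and has no feasible iterate.

**Example 4.2** (The weight in (4) cannot be weakened to a smaller power.) Take $f_0=1$, the constraint of Example 3.1, and any $t>0$. Replace $1+\|x^k\|$ in (4) by $(1+\|x^k\|)^\gamma$ with $\gamma<1$. The points of Example 3.1 with $u^2=t+r_k/\beta_k$ pass this test once $s$ is large enough. They are all infeasible, although the run has level $1+\phi(1)$. In particular, with the usual unweighted test, finite feasibility can fail for every $t>0$.

**Example 4.3** (The term $n\log d$ is necessary.) Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and suppose that $E=\ell^{n-1}\ge7$. Take $d=2\ell$, $f_1=x_1$ and $f_0=1+Mq$, where

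$$q(x)=x_n^2+\sum_{j<n}(x_{j+1}-T_\ell(x_j))^2.$$

The polynomial $q$ has finitely many zeros, and their first coordinates are the zeros of $T_E$. Every closed subinterval of $[-1,1]$ of length $\pi/E$ contains a zero of $T_E$.

Put $U=1+2\pi+\phi(0)$. Surround each zero of $q$ by a closed ball of radius less than $\pi/E$ whose boundary contains no zero. Choose $M$ so large that $f_0>U$ on all these boundaries.

For any $t\in[-1,0]$, choose a zero $\xi$ with $\pi/E\le\xi_1-t\le2\pi/E$. If $\beta_k\le E$, then $\Phi_k(\xi)\le U$ by (2). The minimum of $\Phi_k$ on the ball about $\xi$ is therefore attained at an interior point. This point is stationary, infeasible, and has value at most $U$. Hence, for every $t\in[-1,0]$, some run that has level $U$ contains more than $(n-1)\log_\tau(d/2)$ infeasible iterates.

## V. Conclusion

For all but finitely many common right-hand sides, a polynomial program satisfies a scaled MFCQ on the whole space. The margin is the distance to the exceptional set divided by a constant that depends only on the dimension and the degree. For these programs, smoothed penalty runs that pass the weighted test and have bounded penalty values become feasible after an explicitly bounded number of penalty increases, even if the iterates and gradients are unbounded.

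Only outer iterations are counted here, and the cost of Step 1 depends on the coefficients. The location of the exceptional set also depends on them. We have not determined the best exponent in (6).

## References

[1] W. I. Zangwill, "Non-linear programming via penalty functions," Management Science, vol. 13, pp. 344–358, 1967.

[2] C. C. Gonzaga and R. A. Castillo, "A nonlinear programming algorithm based on non-coercive penalty functions," Mathematical Programming, vol. 96, pp. 87–101, 2003.

[3] O. L. Mangasarian and S. Fromovitz, "The Fritz John necessary optimality conditions in the presence of equality and inequality constraints," Journal of Mathematical Analysis and Applications, vol. 17, pp. 37–47, 1967.

[4] B. Liu, "A new family of smoothing exact penalty functions for the constrained optimization problem," 2021.

[5] J. Bolte, A. Hochart and E. Pauwels, "Qualification conditions in semialgebraic programming," SIAM Journal on Optimization, vol. 28, pp. 1867–1891, 2018.

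[6] T.-S. Pham, "Optimality conditions for minimizers at infinity in polynomial programming," arXiv:1706.00234, 2017.

[7] L. Jiao, T.-S. Pham and N. V. Tuyen, "Exact penalty functions in optimization with unbounded constraint sets," arXiv:2507.03424, 2025.

[8] K. Kurdyka, P. Orro and S. Simon, "Semialgebraic Sard theorem for generalized critical values," Journal of Differential Geometry, vol. 56, pp. 67–92, 2000.

[9] D. D'Acunto and V. Grandjean, "On gradient at infinity of semialgebraic functions," Annales Polonici Mathematici, vol. 87, pp. 39–49, 2005.

[10] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," Mathematische Annalen, vol. 264, pp. 495–515, 1983.

[11] B. Teissier, "Cycles évanescents, sections planes et conditions de Whitney," Astérisque, vol. 7–8, pp. 285–362, 1973.

[12] J.-L. Verdier, "Stratifications de Whitney et théorème de Bertini–Sard," Inventiones Mathematicae, vol. 36, pp. 295–312, 1976.

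[13] G. Cerami, "Un criterio di esistenza per i punti critici su varietà illimitate," Rendiconti dell'Istituto Lombardo A, vol. 112, pp. 332–336, 1978.

[14] D. P. Bertsekas, Nonlinear Programming, 2nd ed., Athena Scientific, 1999.

[15] L. V. Ahlfors, "An extension of Schwarz's lemma," Transactions of the American Mathematical Society, vol. 43, pp. 359–364, 1938.

[16] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[17] S. Basu, R. Pollack and M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.

[18] W. K. Hayman, Multivalent Functions, 2nd ed., Cambridge University Press, 1994.

[19] J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, 1998.
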